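# Dimension-Free Rank Verification with Unadjusted Paired t-Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is often declared the best when it beats every rival in a paired $t$-test, with no correction for having been selected on the same data. The corresponding $z$-test is known to be valid for Gaussian scores with known covariance. Validity with estimated variances and non-Gaussian scores has remained open when the number of models grows. We prove that the unadjusted test is asymptotically valid for any finite or countable collection of arbitrarily dependent models, under only the Lindeberg condition on pairwise differences. Our finite-sample error bound does not involve the number of models. The result holds at every two-sided level below $0.3173\ldots$, and this boundary is sharp: at every larger level, the error probability can tend to one even for bounded scores. The main step shows that, for every distribution, a certified model is unlikely to fall outside a deterministic list whose size depends on neither the sample size nor the model class. For Gaussian scores with unknown covariance, we also prove exact validity and a dimension-free power guarantee.

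## 1. Introduction

### 1.1. Background and Motivation

Selecting the model with the best empirical score is the basic step of empirical risk minimization, hyperparameter search, and benchmarking. The standard way to show that the selected model is truly the best is to control all comparisons simultaneously. With $K$ models, this can raise the critical value to order $\sqrt{\log K}$.

The theory of *rank verification* shows that this price is sometimes unnecessary. For independent Gaussian observations with a common variance, an unadjusted two-sided test between the winner and the runner-up suffices (Gutmann and Maymin, 1987). Hung and Fithian (2019) extend this to a class of exponential families. Goldwasser, Fithian and Hooker (2025) treat unequal known variances, and Sood (2025) treats any known Gaussian covariance.

In model evaluation, the scores are not Gaussian and their covariance must be estimated. Goldwasser et al. (2025, Section 5) leave three related problems open: asymptotic validity with estimated variances, a procedure for unknown variances, and power as the dimension grows.

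For fixed $K$, the central limit theorem gives asymptotic validity. The difficulty is large $K$. General high-dimensional central limit theorems require $\log K$ to be small relative to the sample size $n$. When $K$ is exponential in $n$, some sample variances can be arbitrarily inaccurate, and selection may favor exactly those comparisons.

This leads to the following question: *does the unadjusted paired $t$-test verify the winner with no restriction on the number of models?*

### 1.2. Our Study

We answer this question for models evaluated on a common i.i.d. test set. The procedure is Sood's pairwise test with the sample covariance substituted for the true covariance. We obtain the following results.

- **Dimension-free error control.** For critical values $c>1$, the false-certification probability exceeds the two-sided Gaussian level by at most $C\Lambda_n^{1/9}$. Here $\Lambda_n$ is the largest Lindeberg ratio of a single pairwise difference (Theorem 4.1).
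- **A sharp boundary.** For every $c<1$, the false-certification probability can tend to one with bounded, independent scores (Theorem 4.2).
- **An assumption-free shortlist.** For $c>1$ and every distribution, there is a list of $\exp(\widetilde O(\varepsilon^{-2}))$ models outside which certification has probability at most $\varepsilon$ (Theorem 3.1).
- **Unknown Gaussian covariance.** Student's critical value gives exact worst-case error control for every $n\ge2$. Certifying the best model takes only a constant factor more data than it needs to finish first (Theorems 4.4 and 4.5).

The guarantees extend to top-$m$ sets and rankings (Section 5).

## 2. Problem Formulation

### 2.1. Setup and Observation

Let $\mathcal A$ be a countable set of at least two models. Model $a$ has a measurable score $f_a:\mathcal X\to\mathbb R$, with larger values preferred.

**Assumption 2.1 (i.i.d. test items).** $X_1,\dots,X_n$ are i.i.d. with law $P$, and $n\ge2$.

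The *comparisons* of model $a$ are the functions in $\mathcal G_a:=\{f_a-f_b:b\ne a\}$. We say that $a$ *wins* on a finite sample $x$ if $\sum_i g(x_i)>0$ for all $g\in\mathcal G_a$. At most one model wins on any sample.

**Assumption 2.2 (Finite variances).** Every comparison $g$ has variance $\sigma_g^2\in(0,\infty)$.

Under this assumption, let $Z_g:=(g(X_1)-\mathbb Eg)/\sigma_g$ and
$$
\Lambda_n:=\sup_g\ \mathbb E\big[Z_g^2\min\{1,|Z_g|/\sqrt n\}\big].
$$
The supremum is outside the expectation, so $\Lambda_n$ depends only on one-dimensional marginals. It tends to zero whenever the variables $Z_g^2$ are uniformly integrable, and it is at most $\sup_g\mathbb E|Z_g|^3/\sqrt n$. Since $\mathbb E[Z_g^2\mathbf 1\{|Z_g|\ge1/2\}]\ge3/4$, we always have
$$
\Lambda_n\ge 3/(8\sqrt n).\tag{1}
$$

### 2.2. Statistical Testing

**Definition 2.3 (Null models).** Model $a$ is *null* if some $g\in\mathcal G_a$ has $\mathbb Eg\le0$. For each null model, fix one such comparison and call it the *witness*.

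Let $\bar g$ and $s_g^2$ be the sample mean and unbiased sample variance of $g$, and let $T_g:=\sqrt n\,\bar g/s_g$. If $s_g=0$, set $T_g$ to $+\infty$, $0$, or $-\infty$ according to the sign of $\bar g$.

**Definition 2.4 (Certification).** Given $c>0$, model $a$ is *certified* if $T_g>c$ for every $g\in\mathcal G_a$. The Type-I error is
$$
\operatorname{Err}_n(c):=\mathbb P(\text{some null model is certified}).
$$

Define $R_g(x):=\sum_i g(x_i)/(\sum_i g(x_i)^2)^{1/2}$, with $0/0=0$. The standard identity between the two statistics (Efron, 1969) gives
$$
T_g>c\iff R_g>c\sqrt{n/(n-1+c^2)}.\tag{2}
$$

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Throughout, $c_0>1$ is fixed, and $C$ denotes constants depending at most on $c_0$.

**Remark 2.5.** No model is singled out in advance. Some condition such as $\Lambda_n\to0$ is needed even for two models (Bahadur and Savage, 1956). Our aim is to need nothing more for arbitrarily many.

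## 3. Reduction to a Gaussian Problem

The analysis has three components. The first restricts attention to a deterministic list of models. The second replaces their scores by Gaussian vectors. The third bounds the resulting Gaussian probability. At each stage, the sum over models is controlled by charging each model in proportion to a probability associated with its winning.

### 3.1. Component (i): A Shortlist for Certified Models

**Theorem 3.1 (Shortlist).** *Suppose Assumption 2.1 holds, $c\ge c_0$, and $\varepsilon\in(0,1/2]$. There is a deterministic set $\mathcal L\subseteq\mathcal A$ such that*
$$
|\mathcal L|\le\exp\big(C\varepsilon^{-2}\log^3(2/\varepsilon)\big),
\qquad
\mathbb P(\text{some }a\notin\mathcal L\text{ is certified})\le\varepsilon .
$$

The list depends on the problem and is used only in the analysis. No moment condition is required. For scores in $[0,1]$, Hoeffding's inequality on $\mathcal L$ gives an immediate consequence: with probability at least $1-2\varepsilon$, any certified model has generalization error $O_\varepsilon(n^{-1/2})$, whatever the model class.

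### 3.2. Component (ii): One-Sided Gaussian Replacement

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[-1/2,\infty)$. Let $H\ge1$, $\varepsilon\in(0,1]$, and $\beta:=2H/\varepsilon$. For a vector $w$ with at most $e^H$ coordinates, define
$$
m(w):=-\beta^{-1}\log\sum_g e^{-\beta w_g},
\qquad
\Psi(w):=\chi(m(w)/\varepsilon).
$$
The function $\Psi$ is nondecreasing in each coordinate. Since $\min_gw_g-\varepsilon/2\le m(w)\le\min_gw_g$,
$$
\mathbf 1\{\min_gw_g\ge0\}\le\Psi(w)\le\mathbf 1\{\min_gw_g>-\varepsilon\}.\tag{3}
$$

**Proposition 3.2 (Replacement of one item).** *Suppose Assumption 2.2 holds and $\beta\le\sqrt n$. Let $\xi=(Z_g/\sqrt n)_g$ be indexed by at most $e^H$ comparisons, and let $\gamma$ be centered Gaussian with the same covariance. For every $w$,*
$$
\mathbb E\Psi(w+\xi)\le\mathbb E\Psi(w+\gamma)+\frac{CH^2\Lambda_n}{\varepsilon^3n}.
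$$

Only an upper bound is needed. This is what allows us to avoid moments of $\max_g|Z_g|$.

### 3.3. Component (iii): Gaussian Margins

Let $\mathcal B$ be a finite set of null models. For $a\in\mathcal B$, the *reduced family* $\mathcal G_a^{\mathcal B}$ consists of the witness of $a$ and the comparisons $f_a-f_b$ with $b\in\mathcal B\setminus\{a\}$. It has at most $|\mathcal B|$ elements.

**Proposition 3.3 (Gaussian margins).** *Let $(N_g)$ be Gaussian with the same mean and covariance as $(\sqrt n\,\bar g/\sigma_g)$. For every $u\ge0$,*
$$
\sum_{a\in\mathcal B}\mathbb P\big(N_g>u\text{ for all }g\in\mathcal G_a^{\mathcal B}\big)\le2\bar\Phi(u).
$$

This is a version of the known-covariance guarantee of Sood (2025, Theorems 1 and 2). We include a short proof by isoperimetry.

## 4. Theoretical Guarantees

We first give the error bound and show that its range of critical values is sharp. We then treat Gaussian scores with unknown covariance.

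### 4.1. Main Theorems

**Theorem 4.1 (Type-I error control).** *Under Assumptions 2.1 and 2.2, for every $c\ge c_0>1$,*
$$
\operatorname{Err}_n(c)\le2\bar\Phi(c)+C\Lambda_n^{1/9},
$$
*where $C$ depends only on $c_0$.*

The proof is in Appendix C.2. The condition $c>1$ ensures that a certified model still wins after any one item is deleted. The next result shows that the boundary cannot be lowered.

**Theorem 4.2 (Failure below one).** *For every $c\in(0,1)$ and $n\ge2$, there are $n2^n+1$ models with independent scores in $[-1,1]$ and $\Lambda_n\le2/\sqrt n$ with the following property. With probability at least $1-(3/4)^n-e^{-n}$, the test certifies a model whose mean is more than $1/4$ below the best mean.*

**Corollary 4.3 (Critical level).** *Let $\alpha_*:=2\bar\Phi(1)=0.3173\ldots$, and use the two-sided normal or Student critical value at level $\alpha\in(0,1)$.*

1. *If $\alpha<\alpha_*$, then $\limsup_n\operatorname{Err}_n\le\alpha$ along every sequence of problems with $\Lambda_n\to0$.*
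2. *If $\alpha>\alpha_*$, then $\operatorname{Err}_n\to1$ along some such sequence.*

Indeed, both critical values converge to $\Phi^{-1}(1-\alpha/2)$, which is above one in the first case and below one in the second.

### 4.2. Gaussian Scores with Unknown Covariance

In this subsection, Assumptions 2.1 and 2.2 hold and the comparisons are jointly Gaussian.

**Theorem 4.4 (Exact error control).** *For every $n\ge2$ and $c>0$,*
$$
\operatorname{Err}_n(c)\le\mathbb P(|t_{n-1}|>c),
$$
*where $t_{n-1}$ has Student's distribution. Equality holds for two models with equal means.*

**Theorem 4.5 (Power).** *Suppose model $a$ wins with probability at least $3/4$ on $n_0$ items, and let $\delta\in(0,1)$. Then $a$ is certified with probability at least $1-\delta$ whenever*
$$
n\ge C(1+c^2)\,n_0\log(4/\delta),
$$
*where $C$ is universal.*

A procedure that verifies the empirical winner cannot succeed unless the best model wins. For fixed $c$ and fixed $\delta\le1/4$, the sample size in Theorem 4.5 is therefore optimal up to a constant among such procedures, on every Gaussian instance.

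## 5. Extension to Top-$m$ Sets and Rankings

**Definition 5.1 (Comparison system).** A *comparison system* is a countable set $\mathcal A$ of answers, each with a nonempty countable family $\mathcal G_a$ of measurable functions. For any distinct answers $a,b$, there must be some $g_{ab}\in\mathcal G_a$ with $g_{ba}:=-g_{ab}\in\mathcal G_b$.

A top-$m$ set $S$ has $\mathcal G_S=\{f_i-f_j:i\in S,\ j\notin S\}$. An ordered list $(a_1,\dots,a_m)$ has the comparisons $f_{a_i}-f_b$ with $b\notin\{a_1,\dots,a_i\}$. For each fixed $m$, both constructions are comparison systems. Winning, null answers, and certification are defined as in Section 2.

**Theorem 5.2.** *The upper bounds in Theorems 3.1, 4.1, and 4.4, and the power guarantee in Theorem 4.5, hold for every comparison system with the same constants.*

*Proof.* At most one answer wins on any sample. Define the reduced families using $g_{ab}$ in place of $f_a-f_b$. The proofs in Appendices B and C use no other property of the comparisons. ∎

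## 6. Conclusion

At all conventional levels, the unadjusted paired $t$-test asymptotically verifies the empirical winner, with no restriction on the number of models or their dependence. Certification already confines the selected model to a short deterministic list, and Gaussian approximation is needed only on that list.

**Limitations and future work.** We do not claim that the exponent $1/9$ is optimal, and Theorem 4.1 is not intended as a numerical small-sample calibration. The boundary value $c=1$ remains open for non-Gaussian scores. Our error bounds are unconditional, whereas the known-covariance results also hold conditionally on the winner. The power theorem assumes Gaussian scores. Independent groups of equal size fit our setting by pairing their observations, but unequal group sizes are not covered.

## Appendix A. Related Works

**Rank verification.** The closest results are those of Goldwasser et al. (2025) and Sood (2025), which assume Gaussian observations with known covariance. They build on Gutmann and Maymin (1987), Hung and Fithian (2019), and intersection-union testing (Berger, 1982). Gaussian selective guarantees do not automatically extend to high dimensions. Tibshirani et al. (2018) prove uniform asymptotic validity of a selective pivot in fixed dimension and show that it can fail when the dimension grows.

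**Inference with many models.** Model confidence sets (Hansen et al., 2011) and Gaussian approximation of maxima (Chernozhukov et al., 2013) control many comparisons simultaneously. Kim and Ramdas (2025) obtain dimension-agnostic confidence sets for the best model by sample splitting. Splitting can also verify a model selected on one part of the data. Our results concern the winner on the full sample.

**Sequential certification.** Khosravi and Huo (2026) construct anytime-valid rank sets with a multiplicity correction. Ota et al. (2026) certify a prespecified mode on a countable alphabet, using a fixed null witness and a probability-weighted union bound. We use both devices, with winning probabilities as the weights.

**Proof techniques.** Combining a soft maximum with Lindeberg replacement follows Chatterjee (2005). Lemma B.3 uses the inequality of Han (1978). The entropy contraction in Lemma B.2 is a special case of a result of Cryan et al. (2021), and we prove it directly. Stability of subsample averages is studied by Soloff et al. (2024). Theorem 3.1 is related to small-set expansion in product spaces (Keevash et al., 2024), although we use no hypercontractive inequality.

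## Appendix B. Proofs for Section 3

Put $c_*:=\sqrt{2c_0^2/(1+c_0^2)}\in(1,\sqrt2)$. By (2), certification at $c\ge c_0$ implies
$$
R_g>c_*\quad\text{for all }g\in\mathcal G_a.\tag{4}
$$
Write $x^{-i}$ for $x$ with its $i$th item deleted. If $R_g(x)>1$, then $\sum_jg(x_j)>\max_i|g(x_i)|$. Hence
$$
R_g(x)>1\text{ for all }g\in\mathcal G_a
\quad\Longrightarrow\quad
a\text{ wins on }x\text{ and on every }x^{-i}.\tag{5}
$$
Subsamples are always indexed by subsets of positions.

### B.1. Auxiliary lemmas for the shortlist

**Lemma B.1 (Stability under deletion).** *Let $c\ge c_0$, and fix a sample $x$ of size $N>n$. The probability that a uniformly random $n$-subsample certifies a model that does not win on $x$ is at most $C(N-n)/n$.*

*Proof.* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[c_*,\infty)$.

**Step 1: One comparison.** We claim that every sample $y$ of size $k\ge3$ satisfies
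$$
\frac1k\sum_i\psi(R_g(y^{-i}))\le\psi(R_g(y))+\frac Ck.\tag{6}
$$
This is trivial if $g$ vanishes on $y$. Otherwise let $u_i:=g(y_i)/(\sum_jg(y_j)^2)^{1/2}$ and $R:=\sum_iu_i$. If $R\ge c_*$, the right side of (6) exceeds one. If $R\le-1$, the left side is zero.

In the remaining case, $|R|\le\sqrt2$. When $|u_i|<1$, we have $R_g(y^{-i})=(R-u_i)/\sqrt{1-u_i^2}$. For $|u_i|\le1/2$, Taylor's theorem gives
$$
\psi(R_g(y^{-i}))\le\psi(R)-\psi'(R)u_i+Cu_i^2 .
$$
After enlarging $C$, this also holds for $|u_i|>1/2$, because $\psi$ and $\psi'$ are bounded. Summing over $i$ proves (6), since $\sum_iu_i^2=1$ and $R\psi'(R)\ge0$.

**Step 2: Only one model contributes.** Let $F_a(y):=\inf_{g\in\mathcal G_a}\psi(R_g(y))$. Taking an infimum in (6) gives
$$
\frac1k\sum_iF_a(y^{-i})\le F_a(y)+\frac Ck.\tag{7}
$$
The left side is positive for at most one $a$. To see this, suppose $F_a(y^{-i})>0$ and $F_b(y^{-j})>0$. By (5), both models win on the sample with the positions in $\{i,j\}$ deleted. Thus $a=b$. Summing (7) over any set of models therefore incurs the error $C/k$ only once.

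**Step 3: Iteration.** Sum over the models that do not win on $x$. Their total $\sum_aF_a(x)$ is zero by (5). After $N-n$ uniformly random deletions, its expectation is at most $C\sum_{k=n+1}^Nk^{-1}$. A certified model has $F_a=1$ by (4), which proves the lemma. ∎

**Lemma B.2 (Early deletions).** *Draw $I_1,\dots,I_r$ uniformly without replacement from $\{1,\dots,N\}$. Let $E$ be an event determined by the set $\{I_1,\dots,I_r\}$, and let $M_i:=\mathbb P(E\mid I_1,\dots,I_i)$. If $M_0>0$, then for $0\le j\le r$,*
$$
\mathbb P\Big(\min_{i\le j}M_i\le M_0/2\Big)\le\frac{7j}{r}\log\frac1{M_0}.
$$

*Proof.* The law $\nu$ of the draws conditional on $E$ is exchangeable. With $\mathsf H$ denoting Shannon entropy, put
$$
d_i:=\log(N-i+1)-\mathsf H_\nu(I_i\mid I_{<i}).
$$
The chain rule gives $\sum_{i\le r}d_i=\log(1/M_0)$.

Fix $i<r$ and condition on $I_{<i}$. Under $\nu$, the variables $I_i$ and $I_{i+1}$ are distinct and have a common marginal on $N':=N-i+1$ points. Two independent draws from that marginal are distinct with probability at most $1-1/N'$. By data processing, the mutual information between $I_i$ and $I_{i+1}$ is at least $\log(N'/(N'-1))$. Averaging over $I_{<i}$ gives $d_{i+1}\ge d_i$.

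The likelihood ratio $L_i:=M_i/M_0$ is a mean-one martingale under the original law, and
$$
\mathbb E[L_j\log L_j]=\sum_{i\le j}d_i\le\frac jr\log\frac1{M_0}.
$$
The convex function $z\log z-z+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. Doob's maximal inequality for this function of $L_i$ finishes the proof. ∎

**Lemma B.3 (Projection inequality).** *Let $1\le j<N$ and $t:=j/N$. Let $E\subseteq\mathcal X^N$ be permutation invariant with probability $p>0$, and let $E'\subseteq\mathcal X^{N-j}$ have probability $v$. If*
$$
\mathbb P\big((X_1,\dots,X_{N-j})\in E'\ \big|\ (X_1,\dots,X_N)\in E\big)\ge1-t/2,
$$
*then $p\le4p^{t/2}v$.*

*Proof.* Let $D_k$ be the relative entropy, with respect to $P^k$, of the law of the first $k$ items conditional on $E$. By exchangeability and convexity of relative entropy, the increments $D_k-D_{k-1}$ are nondecreasing. Hence $D_{N-j}\le(1-t)\log(1/p)$.

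Data processing with the event $E'$ gives $D_{N-j}\ge(1-t/2)\log(1/v)-\log2$. Since $1-t\le(1-t/2)^2$, we obtain $\log(1/v)\le(1-t/2)\log(1/p)+\log4$. ∎

### B.2. Proof of Theorem 3.1

It suffices to bound the probability by $C\varepsilon$ and then rescale $\varepsilon$. Set
$$
\ell:=\log(2/\varepsilon),\qquad j:=\big\lfloor\varepsilon^2n/(196\ell^2)\big\rfloor.
$$

**Step 1: Small samples.** Suppose $j=0$. Let $p_a$ be the probability that $a$ is certified, and let $v_a$ be the probability that it wins on $n-1$ items. Both sequences sum to at most one. By (5) and Lemma B.3 with one deletion, $p_a\le4p_a^{1/(2n)}v_a$.

Take $\mathcal L:=\{a:p_a>(\varepsilon/4)^{2n}\}$. Then $\sum_{a\notin\mathcal L}p_a\le\varepsilon$ and $|\mathcal L|\le(4/\varepsilon)^{2n}$. This proves the claim, since $n<196\ell^2/\varepsilon^2$.

From now on assume $j\ge1$. Set $r:=\lceil\varepsilon n\rceil$, $N:=n+r$, and $t:=j/N$. Then
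$$
j\le r\le2\varepsilon n,\qquad N\le2n,\qquad t\ge\varepsilon^2/(784\ell^2).
$$

**Step 2: Two subsample averages.** For a sample $y$, let $U_a(y)$ be the fraction of its $n$-subsamples on which $a$ is certified. Let $V_a(y)$ be the fraction of its $(n-1)$-subsamples on which $a$ wins. Each sums over $a$ to at most one. For $|y|\ge n$ and every position $i$,
$$
V_a(y^{-i})\ge U_a(y).\tag{8}
$$
To prove this, draw a uniform $n$-subsample of $y$. Delete position $i$ if it is present, and otherwise delete a uniformly chosen position. By symmetry, the result is a uniform $(n-1)$-subsample of $y^{-i}$. Now apply (5). Averaging (8) over $i$ also gives $V_a(y)\ge U_a(y)$.

**Step 3: Both averages rarely collapse.** Fix a sample $y_0$ of size $N$ with $U_a(y_0)\ge\varepsilon$. Delete its items in uniformly random order, and write $y_i$ for the sample after $i$ deletions. Both $U_a(y_i)$ and $V_a(y_i)$ are martingales of the form in Lemma B.2, with $r$ and $r+1$ draws respectively.

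Let $\sigma$ be the first $i$ with $U_a(y_i)<\varepsilon/2$. Lemma B.2 gives $\mathbb P(\sigma\le j)\le7j\ell/r$. If $\sigma>j$, then $V_a(y_j)\ge\varepsilon/2$.

If $\sigma\le j$, then (8) gives
$$
V_a(y_\sigma)\ge U_a(y_{\sigma-1})\ge\varepsilon/2.
$$
Condition on the first $\sigma$ deletions and apply Lemma B.2 again. Since $(j-\sigma)/(r+1-\sigma)\le j/r$, the conditional probability that $V_a(y_j)<\varepsilon/4$ is at most $7j\ell/r$. Therefore
$$
\mathbb P\big(V_a(y_j)<\varepsilon/4\big)\le\frac{49j^2\ell^2}{r^2}\le\frac j{4n}\le\frac t2.\tag{9}
$$

**Step 4: Weighted union bound.** Extend the data to $N$ i.i.d. items, and define
$$
p_a:=\mathbb P\big(U_a(X_1,\dots,X_N)\ge\varepsilon\big),
\qquad
v_a:=\mathbb P\big(V_a(X_1,\dots,X_{N-j})\ge\varepsilon/4\big).
$$
Then $\sum_ap_a\le1/\varepsilon$ and $\sum_av_a\le4/\varepsilon$. Exchangeability, (9), and Lemma B.3 give $p_a\le4p_a^{t/2}v_a$.

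Let $\mathcal L:=\{a:p_a>(\varepsilon^2/16)^{2/t}\}$. It follows that
$$
\sum_{a\notin\mathcal L}p_a\le\frac{\varepsilon^2}4\sum_av_a\le\varepsilon,
\qquad
|\mathcal L|\le\varepsilon^{-1}(16/\varepsilon^2)^{2/t}\le\exp(C\varepsilon^{-2}\ell^3).
$$

**Step 5: Combine.** The probability of certifying a model outside $\mathcal L$ equals
$$
\mathbb E\sum_{a\notin\mathcal L}U_a(X_1,\dots,X_N).
$$
By Lemma B.1, the models that do not win on all $N$ items contribute at most $Cr/n\le2C\varepsilon$. There is at most one remaining model, and its term is at most $\varepsilon+\mathbf 1\{U_a\ge\varepsilon\}$. Its expected contribution is at most $\varepsilon+\sum_{a\notin\mathcal L}p_a\le2\varepsilon$. ∎

### B.3. Proof of Proposition 3.2

Fix $w$, and let $\pi_g$ be probability weights proportional to $e^{-\beta w_g}$. For a vector $v$, write
$$
\Psi(w+v)=h(\log\rho(v)),
\qquad
\rho(v):=\sum_g\pi_ge^{-\beta v_g},
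\qquad
h(z):=\chi\Big(\frac{m(w)}\varepsilon-\frac z{2H}\Big).
$$
The function $h$ is nonincreasing, and its first three derivatives are bounded by $C/H$.

Let $z_g:=\beta v_g$, and let $t_g$ be $z_g$ clipped to $[-1,1]$. Define
$$
q(v):=\sum_g\pi_g(1-t_g+t_g^2/2)\in[1/2,5/2],
\qquad
D(v):=\sum_g\pi_gz_g^2\min\{1,|z_g|\}.
$$
Put $\eta:=\beta^3\Lambda_n/n$. Since $\beta\ge1$, we have $\mathbb ED(\xi)\le\eta$. By (1), $\mathbb ED(\gamma)\le C\beta^3n^{-3/2}\le C\eta$.

**Step 1: The data side.** For every real $z$ with clipped value $t$,
$$
e^{-z}\ge1-t+t^2/2-z^2\min\{1,|z|\}.
$$
Hence $\rho\ge q-D$. If $D\le1/4$, this gives $\log(q/\rho)\le4D$. If $D>1/4$, Jensen's inequality gives $-\log\rho\le\sum_g\pi_gz_g\le1+D$, so $\log(q/\rho)\le2+D\le9D$. Since $h$ is nonincreasing and Lipschitz,
$$
\mathbb Eh(\log\rho(\xi))\le\mathbb Eh(\log q(\xi))+C\eta/H.
$$

**Step 2: The Gaussian side.** We have $\log(\rho/q)\le2|\rho-q|$ and
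$$
|e^{-z}-(1-t+t^2/2)|\le|z|^3e^{|z|}.
$$
Each $\beta\gamma_g$ is Gaussian with variance $\beta^2/n\le1$. Thus $\mathbb E|\rho(\gamma)-q(\gamma)|\le C\eta$, and
$$
\mathbb Eh(\log q(\gamma))\le\mathbb Eh(\log\rho(\gamma))+C\eta/H.
$$

**Step 3: Matching moments.** Let $A:=\sum_g\pi_gt_g$, $B:=\sum_g\pi_gt_g^2$, and $\tilde h:=h\circ\log$. By Hölder's inequality and $|t_g|\le1$, each of $|A|^3$, $|A|B$, and $B^2$ is at most $\sum_g\pi_g|t_g|^3\le D$. Taylor expansion on $[1/2,5/2]$ gives
$$
\tilde h(q)=\tilde h(1)+\tilde h'(1)(-A+B/2)+\tfrac12\tilde h''(1)A^2+O(D/H).
$$
The clipping errors satisfy
$$
|t_g-z_g|\le z_g^2\mathbf 1\{|z_g|>1\},
\qquad
|t_gt_{g'}-z_gz_{g'}|\le z_g^2\mathbf 1\{|z_g|>1\}+z_{g'}^2\mathbf 1\{|z_{g'}|>1\}.
$$
Replacing every $t_g$ by $z_g$ therefore changes $A$, $B$, and $A^2$ by $O(D)$. The resulting expressions have the same expectations for $\xi$ and $\gamma$. Hence $|\mathbb E\tilde h(q(\xi))-\mathbb E\tilde h(q(\gamma))|\le C\eta/H$.

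The three steps prove the claim, because $\eta/H=8H^2\Lambda_n/(\varepsilon^3n)$. ∎

### B.4. Proof of Proposition 3.3

Write $N_g=\theta_g+\langle e_g,G\rangle$, where $G$ is a standard Gaussian vector and the $e_g$ are unit vectors. Let
$$
K_a(u):=\{z:\theta_g+\langle e_g,z\rangle>u\text{ for all }g\in\mathcal G_a^{\mathcal B}\}.
$$
The sets $K_a(0)$ are disjoint. The witness has $\theta_g\le0$, so $\mathbb P(G\in K_a(0))=\Phi(s_a)$ for some $s_a\in[-\infty,0]$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $u$-neighborhood of a set of measure $\Phi(s)$ has measure at least $\Phi(s+u)$. The $u$-neighborhood of $K_a(u)$ is contained in $K_a(0)$. Hence
$$
\mathbb P(G\in K_a(u))\le\Phi(s_a-u)\le2\bar\Phi(u)\,\Phi(s_a).
$$
The last inequality holds because log-concavity makes $\Phi(s-u)/\Phi(s)$ nondecreasing in $s$. Now sum over $a$ and use $\sum_a\Phi(s_a)\le1$. ∎

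## Appendix C. Proofs for Section 4

### C.1. A lower tail for the sample variance

**Lemma C.1.** *If $8\Lambda_n\le\varepsilon<1$, then every comparison satisfies*
$$
\mathbb P(s_g^2/\sigma_g^2\le1-\varepsilon)\le\exp\big(-\varepsilon^3/(768\Lambda_n^2)\big).
$$

*Proof.* The ratio $s_g^2/\sigma_g^2$ is a U-statistic with kernel $Y=(Z-Z')^2/2$, where $Z,Z'$ are independent copies of $Z_g$. Set $\tau:=\varepsilon/(8\Lambda_n)\ge1$ and $\lambda:=\tau^2/(2n)$. Since $Y\le2\max\{Z^2,Z'^2\}$,
$$
\mathbb E[Y\min\{1,\lambda Y\}]\le4\mathbb E[Z^2\min\{1,\tau|Z|/\sqrt n\}]\le4\tau\Lambda_n=\varepsilon/2.
$$
For $y\ge0$, we have $e^{-y}\le1-y+y\min\{1,y\}$. Together with $\mathbb EY=1$, this gives $\mathbb Ee^{-\lambda Y}\le e^{-\lambda(1-\varepsilon/2)}$.

The U-statistic is an average of means of $k:=\lfloor n/2\rfloor\ge n/3$ independent copies of $Y$ (Hoeffding, 1963). Jensen's and Markov's inequalities bound the probability by $e^{-\lambda k\varepsilon/2}\le e^{-\tau^2\varepsilon/12}$. ∎

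### C.2. Proof of Theorem 4.1

Set $\varepsilon:=\Lambda_n^{1/9}$ and $u:=c(1-\varepsilon)$. We may assume that $\varepsilon$ is smaller than a constant depending on $c_0$, since otherwise the claim follows by enlarging $C$. In particular, assume
$$
\varepsilon\le1/4,\qquad u\ge1+\varepsilon,\qquad c_*\ge1+\varepsilon.\tag{10}
$$

**Step 1: Restriction to the shortlist.** Let $\mathcal B$ be the set of null models in the list of Theorem 3.1. Choose $H=C\varepsilon^{-5/2}\ge1$ so that $|\mathcal B|\le e^H$. By (1), $\beta=2H/\varepsilon\le\sqrt n$ for small $\varepsilon$.

The reduced families contain at most $e^{2H}$ comparisons in total. Let $\mathcal E$ be the event that all of them satisfy $s_g\ge(1-\varepsilon)\sigma_g$. For small $\varepsilon$, Lemma C.1 gives
$$
\mathbb P(\mathcal E^c)\le\exp(2H-\varepsilon^{-15}/768)\le\varepsilon.
$$

**Step 2: Interpolation.** For these comparisons, put $y_{g,i}:=g(X_i)/(\sigma_g\sqrt n)$. Let $\tilde y_1,\dots,\tilde y_n$ be independent Gaussian vectors, independent of the data, with the same mean and covariance as $y_1$. For $0\le k\le n$, define
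$$
S_g^k:=\sum_{i\le k}y_{g,i}+\sum_{i>k}\tilde y_{g,i},
\qquad
\Pi_g^k:=\max\{u,\ y_{g,1}+\varepsilon,\ \dots,\ y_{g,k}+\varepsilon\}.
$$
Let $\Psi_a$ be the function $\Psi$ on the coordinates in $\mathcal G_a^{\mathcal B}$, and set
$$
\Gamma_k:=\sum_{a\in\mathcal B}\Psi_a(S^k-\Pi^k).
$$

Suppose $\mathcal E$ occurs and $a\in\mathcal B$ is certified. For $g\in\mathcal G_a^{\mathcal B}$, we have $S_g^n=T_gs_g/\sigma_g>u$. By (4), we also have $S_g^n>c_*y_{g,i}$ for every $i$. Considering the cases $y_{g,i}\le1$ and $y_{g,i}>1$ separately, (10) gives $S_g^n\ge y_{g,i}+\varepsilon$. Thus $S_g^n\ge\Pi_g^n$, and $\Gamma_n\ge1$ by (3). Consequently,
$$
\operatorname{Err}_n(c)\le2\varepsilon+\mathbb E\Gamma_n.\tag{11}
$$

**Step 3: Weighted replacement.** Fix $k\ge1$, and let $S^\circ:=S^k-y_k=S^{k-1}-\tilde y_k$. Define
$$
O_a:=\{S_g^\circ>0\text{ for all }g\in\mathcal G_a^{\mathcal B}\}.
$$
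Opposite comparisons have opposite coordinates almost surely, also in the Gaussian vectors. The events $O_a$ are therefore almost surely disjoint.

If $\Psi_a(S^k-\Pi^k)>0$, then (3) gives $S_g^k>\Pi_g^k-\varepsilon\ge y_{g,k}$ for every $g\in\mathcal G_a^{\mathcal B}$. Hence $O_a$ occurs. Since $\Pi^k\ge\Pi^{k-1}$,
$$
\Psi_a(S^k-\Pi^k)\le\mathbf 1_{O_a}\Psi_a(S^\circ-\Pi^{k-1}+y_k).
$$
The pair $(S^\circ,\Pi^{k-1})$ is independent of $(y_k,\tilde y_k)$. Apply Proposition 3.2 conditionally on this pair, with $w=S^\circ-\Pi^{k-1}+\mathbb Ey_k$. This gives
$$
\mathbb E\Psi_a(S^k-\Pi^k)\le\mathbb E\Psi_a(S^{k-1}-\Pi^{k-1})+\frac{CH^2\Lambda_n}{\varepsilon^3n}\,\mathbb P(O_a).
$$
Sum over $a$, using $\sum_a\mathbb P(O_a)\le1$, and then over $k$. We obtain
$$
\mathbb E\Gamma_n\le\mathbb E\Gamma_0+CH^2\Lambda_n\varepsilon^{-3}\le\mathbb E\Gamma_0+C\varepsilon.\tag{12}
$$

**Step 4: Combine.** The vector $S^0$ is Gaussian with the moments required in Proposition 3.3, and $\Pi_g^0=u$. That proposition and (3) give $\mathbb E\Gamma_0\le2\bar\Phi(u-\varepsilon)$.

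The interval $[u-\varepsilon,c]$ has length at most $2c\varepsilon$ and lies in $[c/2,\infty)$. Since $ce^{-c^2/8}$ is bounded, $\bar\Phi(u-\varepsilon)\le\bar\Phi(c)+C\varepsilon$. Combining this with (11) and (12) proves the theorem. ∎

### C.3. Proof of Theorem 4.2

Let $K:=n2^n+1$. A test item consists of independent bits $B_1,\dots,B_K$, where $B_1$ has mean $3/4$ and the others have mean $1/2$. Set $f_a:=B_a-a\eta$, with $\eta\in(0,1/K)$ chosen below.

Every comparison has variance at least $7/16$ and differs from its mean by at most $5/4$. Hence $|Z_g|\le2$ and $\Lambda_n\le2/\sqrt n$.

Call a model *perfect* if its bit is one on all $n$ items. With probability at least $1-(3/4)^n-e^{-n}$, model $1$ is not perfect and some other model is. On this event, let $a$ be the least perfect index, and consider $g=f_a-f_b$.

- If $b$ is perfect, then $g$ is a positive constant on the sample, so $R_g=\sqrt n$.
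- If $b$ has $k\ge1$ zero bits, then $R_g\to\sqrt k\ge1$ as $\eta\to0$.

For $c<1$, the threshold in (2) is strictly below one. There are finitely many configurations of the bits, so one sufficiently small $\eta$ certifies $a$ in all of them. Its mean is more than $1/4$ below that of model $1$. ∎

The inequalities for $R_g$ are strict. The example therefore survives the addition of sufficiently small bounded continuous noise, and does not rely on the convention for $s_g=0$.

### C.4. Proof of Theorem 4.4

Let $N_g:=\sqrt n\,\bar g/\sigma_g$, and let $O$ be the event that a null model wins. On $O$, let $\hat a$ be that model and put $D:=\inf_{g\in\mathcal G_{\hat a}}N_g$. Applying Proposition 3.3 to increasing finite sets of null models gives
$$
\mathbb P(O,\ D>u)\le2\bar\Phi(u)
$$
for $u\ge0$. The inequality is trivial for $u<0$.

Fix $\eta>0$. On $O$, let $\hat g$ be the first element of $\mathcal G_{\hat a}$, in a fixed enumeration, with $N_{\hat g}<D+\eta$. This choice depends only on the sample means.

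For Gaussian data, the family of sample variances is independent of the family of sample means. Each $s_g/\sigma_g$ has the law of $\varrho:=(\chi^2_{n-1}/(n-1))^{1/2}$. Conditionally on the sample means, $s_{\hat g}/\sigma_{\hat g}$ therefore has this same law.

False certification implies that $O$ occurs and $D+\eta>c\,s_{\hat g}/\sigma_{\hat g}$. Thus
$$
\operatorname{Err}_n(c)\le2\,\mathbb E\bar\Phi(c\varrho-\eta).
$$
Letting $\eta\downarrow0$ gives $\mathbb P(|t_{n-1}|>c)$. For two models with equal means, the procedure is the ordinary two-sided $t$-test under its null, so equality holds. ∎

### C.5. Proof of Theorem 4.5

Since $a$ wins with probability above $1/2$, every $g\in\mathcal G_a$ has mean $\Delta_g>0$. Put
$$
Y_i:=\sup_{g\in\mathcal G_a}|g(X_i)/\Delta_g-1|,
\qquad
Y_0:=\sqrt n\sup_{g\in\mathcal G_a}|\bar g/\Delta_g-1|.
$$
By Gaussianity, $Y_0$ and $Y_1$ have the same law for every $n$.

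At sample size $n_0$, all the variables $\bar g/\Delta_g-1$ exceed $-1$ with probability at least $3/4$. By symmetry, they are all below $1$ with the same probability. Hence $\mathbb P(Y_1\le\sqrt{n_0})\ge1/2$. In particular, $\sigma_g/\Delta_g\le\sqrt{n_0}/\Phi^{-1}(3/4)$ for every $g\in\mathcal G_a$. Gaussian concentration about the median then gives
$$
\mathbb E\exp\big(Y_1^2/(Cn_0)\big)\le2.
$$

By Jensen's inequality, the same bound holds with $Y_1^2$ replaced by $n^{-1}\sum_{i=1}^nY_i^2$. Let $b^2:=Cn_0\log(4/\delta)$. With probability at least $1-\delta$, both $Y_0^2$ and $n^{-1}\sum_{i=1}^nY_i^2$ are at most $b^2$.

On this event, every $g\in\mathcal G_a$ satisfies
$$
\sqrt n\,\bar g\ge\Delta_g(\sqrt n-b),
\qquad
s_g^2\le\frac1{n-1}\sum_{i=1}^n(g(X_i)-\Delta_g)^2\le2\Delta_g^2b^2.
$$
Therefore $T_g>c$ for all $g\in\mathcal G_a$ whenever $\sqrt n>(1+\sqrt2c)b$. ∎
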